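\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\bth}{\bs\theta}
\newcommand{\bl}{\bs\ell}
\newcommand{\tX}{\tilde{\bs X}}
\newcommand{\tx}{\tilde{\bs x}}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\sF}{\mathsf F}
\newcommand{\sg}{\mathsf g}
\newcommand{\sk}{\mathsf k}
\newcommand{\se}{\mathsf e}
\newcommand{\sT}{{\mathsf T}}
\newcommand{\snr}{\mathsf{snr}}
\newcommand{\ad}{{\rm ad}}
\newcommand{\na}{{\rm na}}
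\newcommand{\op}{{\rm op}}
\newcommand{\dd}{{\rm d}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dv}{div}
\def\<{\langle}
\def\>{\rangle}

\title{Statistically Optimal Data Reuse:\\ The Exact Error of Algorithms that Choose their Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider estimating a unit vector $\bth\in\R^d$ from $n$ samples of a noisy Gaussian single-index model, with $n/d\to\delta$. An algorithm reads one sample at a time and makes $tn$ reads in total. It keeps $o(d^2)$ bits between reads, and uses them in any way it likes to decide which sample to read, or read again, next.

Celentano, Montanari, Wu \cite{CMW20} and Montanari, Wu \cite{MW22} found the optimal error of first order methods, which process the whole data matrix at each step. Here we find the optimal error of all the algorithms above, for every $t$. It is the value of a control problem for one Brownian motion that can be observed at a cost, and it is attained by an approximate message passing (AMP) algorithm that refreshes its messages selectively. In low-noise classification with large $\delta$, the freedom to choose makes $1+o(1)$ epochs better than any fixed number of epochs in a predetermined order. In linear regression it gains nothing. Near an algorithmic threshold we compute the gain exactly, and find that samples should be revisited in proportion to the curvature of their log-likelihood.
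\end{abstract}

\section{Introduction}

We study estimation from $n$ independent samples $(\bs x_a,y_a)$, where $\bs x_a\in\R^d$ is Gaussian and $y_a$ depends on a noisy version of $\<\bs x_a,\bth\>$. Linear regression, probit classification and noisy phase retrieval are examples. For $n/d\to\delta$, the papers \cite{CMW20,MW22} identify the best estimator that can be computed by alternating Lipschitz maps with a given number of multiplications by the data matrix and its transpose. This estimator is Bayes AMP.

Counting multiplications measures running time only for methods that treat all samples alike. Stochastic gradient descent, variance reduction, importance sampling and active set methods work on individual samples, and some of them select those samples from what they have computed so far. Their natural cost is the number of samples read. We therefore ask:
\begin{quote}
\begin{center}
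\emph{What is the smallest error that can be achieved with $tn$ reads,\\ and which samples should be read again?}
\end{center}
\end{quote}
Some limit on memory is needed, since otherwise one pass copies the data. We allow $o(d^2)$ bits and place no other restriction on the computation.

Theorem \ref{thm:main} answers the question for every $t>0$. The optimal error is given by a control problem that involves a single sample and no longer depends on the dimension. Analyzing this problem gives the following.
\begin{itemize}
\item In low-noise classification, $n+O(d\log^2\delta)$ adaptively chosen reads come within any fixed factor $1+\eta$ of the limiting error of Bayes AMP. No fixed number of epochs in a predetermined order does this for all $\eta$.
\item In linear regression, no selection rule improves on the best predetermined order.
\item Near a first order transition, adaptive selection multiplies the optimal running time by $(\E|H|)^2/\E H^2$, where $H$ is the second derivative of a smoothed log-likelihood.
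\end{itemize}

The main work is the lower bound. The proof of \cite{MW22} rewrites the algorithm as an AMP iteration and then applies Bessel's inequality in its state evolution. An arbitrary algorithm has no state evolution, and its memory need not reveal what it knows: it can, for instance, encrypt an estimate with bits of the data. We proceed as follows.
\begin{enumerate}
\item[$(I)$] \emph{Blocks.} We cut time into short segments and group the samples by the set of segments that read them. After a slight smoothing, the algorithm changes the gradient of the log-density of each group by a matrix of negligible rank.
\item[$(II)$] \emph{Orthogonality.} Gaussian integration by parts then shows that each sample contributes only the part of its score that could be predicted when it was last read. These contributions add in squares.
\item[$(III)$] \emph{Reduction to one sample.} The posterior of $\<\bs x_a,\bth\>$ is always a Gaussian times the likelihood. This forces the decision to reread a sample to be independent of what the new read will reveal, and the algorithm becomes a control policy.
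\end{enumerate}

Several lines of earlier work are close to ours. Optimal one-pass learning curves were derived in statistical physics \cite{KC92}. The paper \cite{MKTZ17} analyzes one-pass mini-batch AMP, and its optimality among procedures that retain only posterior marginals. Exact dynamics are known for multi-pass stochastic gradient descent \cite{FW26}, and selection schedules for online active learning are studied in \cite{CMM26}. These results concern particular families of updates. Low-degree lower bounds \cite{MWe25,FJSW26} identify the limiting error of AMP in rank-one estimation as a barrier, but do not measure the time needed to approach it. Lower bounds for general memory-bounded learners \cite{Raz18,SSV19,DH24,GHPS26} treat streams read in a fixed order, and determine rates rather than limiting errors. We know of no earlier published result giving the exact error under adaptive access.

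Grouping inputs by the segments that read them is a standard device for branching programs \cite{BSSV03,Ajt05}. We also use the Gaussian pinning argument of \cite{EM22}, and the integration by parts behind the van Trees inequality \cite{GL95}. The optimal algorithm is related to expectation propagation \cite{Min01}, to residual scheduling of messages \cite{EMK06}, and to shrinking for support vector machines \cite{Joa99}.

Section \ref{sec:example} presents the classification example. Section \ref{sec:main} states the general result, and Section \ref{sec:proof} proves the lower bound. Section \ref{sec:when} treats linear regression and thresholds. The appendices contain a continuity lemma, the optimal algorithm, and the calculations for the example.

\section{An example: revisiting samples in linear classification}\label{sec:example}

Let $\bs x_a\sim\mathsf N(0,\bs I_d)$, $\zeta_a\sim\mathsf N(0,1)$ and
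\[
y_a=\operatorname{sign}(\<\bs x_a,\bth\>+\sigma\zeta_a).
\]
Denote by $\se_\ad(t)$ the smallest limiting value of $\|\hat\bth-\bth\|^2$ among algorithms with $tn$ reads and $o(d^2)$ bits. We refer to $t$ as the number of epochs. Denote by $\se_\na(t)$ the same quantity when the order of the reads may not depend on the data. This covers repeated passes, random reshuffling and sampling with replacement. Finally, let $\se_\infty$ be the error to which Bayes AMP converges. Theorem \ref{thm:main} below evaluates $\se_\ad$ and $\se_\na$, and shows that $\se_\na(t)\ge\se_\ad(t)\ge\se_\infty$. All three quantities are limits as $d\to\infty$ at fixed $\delta,\sigma$.

\begin{theorem}\label{thm:class}
Let $\delta\to\infty$ and $\sigma=\sigma(\delta)>0$, with $\delta\sigma\to0$.
\begin{enumerate}
\item[$(a)$] For each $\eta>0$ there is $C_\eta$ such that, for all large $\delta$,
\[
\se_\ad\Big(1+C_\eta\frac{\log^2\delta}{\delta}\Big)\le(1+\eta)\,\se_\infty .
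\]
\item[$(b)$] For each fixed $t>0$, $\liminf_{\delta\to\infty}\se_\na(t)/\se_\infty$ is strictly larger than $1$, and is at least $4/t^2$.
\end{enumerate}
\end{theorem}

Thus one pass, with a vanishing fraction of well-chosen repeated reads, beats every algorithm that makes a hundred passes. The algorithm in $(a)$ keeps a list of the samples whose margin was comparable to the error when last measured. It rereads this list each time the error has decreased by a small constant factor. The factor $4$ at $t=1$ agrees with the classical factor $2$ in angle between online and batch learning of a perceptron \cite{OH91,KC92}. The proof is in Appendix \ref{app:class}.

\section{Single-index estimation with adaptive access}\label{sec:main}

The vector $\bth$ is uniform on the unit sphere of $\R^d$. For $a\le n$,
\begin{equation}\label{eq:model}
z_a=\<\bs x_a,\bth\>,\qquad s_a=z_a+\sigma\zeta_a,\qquad y_a=h(s_a,w_a).
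\end{equation}
Here $\bs x_a\sim\mathsf N(0,\bs I_d)$, $\zeta_a\sim\mathsf N(0,1)$ and $w_a\sim{\rm Unif}[0,1]$ are independent. The constant $\sigma>0$ and the measurable function $h:\R^2\to\R$ are arbitrary. We allow side information $\bs u=\sqrt{\gamma_0d}\,\bth+\bs n_0$, with $\gamma_0\ge0$ and $\bs n_0$ standard Gaussian. We let $n/d\to\delta\in(0,\infty)$, and write $\rho(\hat\bth)=\<\hat\bth,\bth\>^2/\|\hat\bth\|^2$, with $\rho(0)=0$. Note that $\|\hat\bth-\bth\|^2\ge1-\rho(\hat\bth)$.

\subsection{Algorithms with bounded time and memory}

An \emph{algorithm with $t$ epochs and $M$ bits} has a state in $\{0,1\}^M$ and makes at most $tn$ steps. In each step it selects an index $a$ as a function of its state. It then replaces the state by a function of the old state and of $(\bs x_a,y_a)$. The output $\hat\bth$ is a function of the final state. These functions are only required to be measurable. They may also depend on $d$, the step number, $\bs u$, and an independent random seed. The algorithm is \emph{non-adaptive} if the sequence of indices depends only on the seed.

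\subsection{A control problem for one sample}

Let $(\Omega_q)_{q\in[0,1]}$ be a standard Brownian motion. With $\zeta,W$ independent and distributed as in \eqref{eq:model}, put $Z=\Omega_1$, $S=Z+\sigma\zeta$ and $Y=h(S,W)$. One should think of $\Omega_q$ as the prediction of $z_a$ by an estimator of squared correlation $q$ that has not used sample $a$. Let $\varphi_v$ be the $\mathsf N(0,v)$ density. The density of $Y$ given $\Omega_q=\omega$, relative to the law of $Y$, is
\[
p_q(y|\omega)=\E\big[\varphi_{1-q+\sigma^2}(S-\omega)/\varphi_{1+\sigma^2}(S)\,\big|\,Y=y\big].
\]
It is positive and smooth in $(\omega,q)$ for almost every $y$. The law of $Z$ given $Y=y$, $\Omega_q=\omega$ is
\[
\mu_{y,\omega,q}(\dd z)\propto\varphi_{1-q}(z-\omega)\,p_1(y|z)\,\dd z .
\]
Set $\sg(y,\omega,q)=\partial_\omega\log p_q(y|\omega)$ and
\[
G_q=\sg(Y,\Omega_q,q),\qquad H_q=\partial_\omega\sg(Y,\Omega_q,q),\qquad \sF(q)=\E G_q^2,\qquad \snr(q)=\frac q{1-q}.
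\]
Then $G_q=\E[\zeta/\sigma\mid Y,\Omega_{\le q}]$ is a martingale. Bayes AMP improves the squared correlation from $q$ to $q'$ in one iteration, where $\snr(q')=\gamma_0+\delta\sF(q)$. Starting from $0$, this recursion converges to its smallest fixed point, which we call $q_\infty$.

A \emph{policy} consists of deterministic levels $0\le q_1\le\dots\le q_J<1$ and random decisions $I_1,\dots,I_J\in\{0,1\}$. If $I_j=1$, the policy \emph{reads} in round $j$, and observes $(Y,\Omega_{q_j})$. If $I_j=0$ it observes nothing. Each $I_j$ is a function of an independent seed $U$ and of the observations made before round $j$. The policy is \emph{non-adaptive} if the decisions depend only on $U$. Its \emph{cost} is $\sum_j\E I_j$.

Let $\tau_j$ be the level of the last read in rounds $1,\dots,j$, and $G^{(j)}=G_{\tau_j}$. If there was no read, set $\tau_j=-\infty$ and $G^{(j)}=0$. By the Markov property, $G^{(j)}$ is the conditional mean of $G_1$ given what the policy knows after round $j$. Define the nondecreasing function
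\begin{equation}\label{eq:Gamma}
\Gamma(q)=\gamma_0+\delta\,\E\big[(G^{(j(q))})^2\big],\qquad j(q)=\#\{j:q_j<q\}.
\end{equation}
The policy \emph{reaches} $\bar q$ if $\Gamma(q)\ge\snr(q)$ for all $q\in(0,\bar q]$. In words, the reads made below each level must supply the signal-to-noise ratio needed to get to that level. Let
\[
q_\ad(t)=\sup\{\bar q\in[0,1):\ \text{some policy of cost at most $t$ reaches }\bar q\},
\]
and define $q_\na(t)$ in the same way with non-adaptive policies. The cost and the constraints are linear under mixing of policies, so the least cost of reaching $\bar q$ is the value of a linear program.

\subsection{Main result}

\begin{theorem}\label{thm:main}
Fix $t,\delta,\sigma>0$, $\gamma_0\ge0$ and $h$, and let $\eta>0$.
\begin{enumerate}
\item[$(a)$] For every sequence of algorithms with $t$ epochs and $o(d^2)$ bits,
\[
\lim_{d\to\infty}\PP\big(\rho(\hat\bth)\ge q_\ad(t)+\eta\big)=0 .
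\]
\item[$(b)$] There is an algorithm with $t$ epochs, $O(d\log d)$ bits and $O(nd)$ arithmetic operations such that
\[
\lim_{d\to\infty}\PP\big(\|\hat\bth-\bth\|^2\le1-q_\ad(t)+\eta\big)=1 .
\]
\end{enumerate}
Both statements hold for non-adaptive algorithms with $q_\na$ in place of $q_\ad$. Further, $q_\na(t)\le q_\ad(t)\le q_\infty$, and both tend to $q_\infty$ as $t\to\infty$.
\end{theorem}

In the notation of Section \ref{sec:example}, $\se_\ad=1-q_\ad$, $\se_\na=1-q_\na$ and $\se_\infty=1-q_\infty$. Part $(a)$ is proved in the next section, part $(b)$ in Appendix \ref{app:alg}, and the last sentence in Appendix \ref{app:policy}.

\begin{remark}
The algorithm in $(b)$ is rotation equivariant up to rounding, so $1-q_\ad(t)$ is also the minimax error over the sphere. The memory bound is tight up to a logarithm, because $O(d^2\log d)$ bits store the data to polynomial precision. The proof uses the uniform prior, the Gaussian covariates and $\sigma>0$. We make no claim for structured priors, for $\sigma=0$, or for $t$ growing with $d$.
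\end{remark}

\section{Proof of the lower bound in Theorem \ref{thm:main}}\label{sec:proof}

Suppose that $\PP(\rho(\hat\bth)\ge\bar q)$ stays bounded away from zero along a subsequence. We must show that $\bar q\le q_\ad(t)$, or $\bar q\le q_\na(t)$ in the non-adaptive case. By fixing the seed we may assume the algorithm is deterministic.

Fix an integer $J$ and a large multiple $r$ of $J$. Put $\epsilon=r^{-1/2}<\sigma/2$ and $k=\lfloor\log\log r\rfloor$. Divide the steps into $r$ consecutive \emph{segments} of at most $\lceil tn/r\rceil$ steps, and the segments into $J$ consecutive \emph{rounds} of $r/J$ segments. In Sections \ref{sec:blocks} to \ref{sec:bessel}, $r$ is fixed and $d\to\infty$. We write $A=O(b)$, respectively $A=o(b)$, if $A/b$ is bounded, respectively tends to zero, in every $L^p$ with $p<\infty$. For a quantity that is $O(b)$, convergence in probability suffices to obtain $o(b)$. Constants $C$ do not depend on $d,r,J$.

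\subsection{Blocks and their views}\label{sec:blocks}

We first enlarge the probability space. Let $\bs X$ have rows $\bs x_a$, and let $\bs X'$ be an independent copy. Set $\kappa=1+\epsilon^2$, $\tilde\sigma^2=\sigma^2-\epsilon^2$ and
\[
\tX=\bs X+\epsilon\bs X',\qquad \bs N=(\epsilon\bs X-\bs X')/\sqrt\kappa,\qquad\text{so that}\qquad \bs X=\tX/\kappa+\epsilon\bs N/\sqrt\kappa .
\]
Realize the noise as $\sigma\zeta_a=\epsilon\<\bs x'_a,\bth\>+\tilde\sigma\tilde\zeta_a$, with new standard Gaussians $\tilde\zeta_a$. Then $\bs s=\tX\bth+\tilde\sigma\tilde{\bs\zeta}$, and the standard Gaussian matrix $\bs N$ is independent of $(\bth,\tX,\bs s,\bs y,\bs u)$. Write
\[
\tilde z_a=\<\tx_a,\bth\>,\qquad \bl=(\bs s-\tX\bth)/\tilde\sigma^2=\tilde{\bs\zeta}/\tilde\sigma .
\]
We also introduce a weak observation that the algorithm does not see:
\[
\bs P=\big(\lambda,\ \sqrt{\lambda d}\,\bth+\bs n_1,\ \sqrt\lambda\,\bs s+\bs n_2\big),
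\]
with $\lambda\sim{\rm Unif}[0,\epsilon]$ and $\bs n_1,\bs n_2$ independent standard Gaussian vectors.

Let $A_l$ be the set of indices read in segment $l$. The \emph{transcript} $\Pi_i$ lists, for $l\le i$, the set $A_l$ and the state at the end of segment $l$. It takes at most $2^{r(M+n)}=e^{o(d^2)}$ values. For each value $\pi$,
\begin{equation}\label{eq:product}
\mathbf 1\{\Pi_i=\pi\}=\prod_{l\le i}f^\pi_l\big(\bs u,(\bs x_a,y_a)_{a\in A_l}\big).
\end{equation}
Here $f_l^\pi\in\{0,1\}$ checks that segment $l$, started from the state listed in $\pi$, reads the listed set and ends in the listed state.

For $j\le J$ and $T\subseteq[jr/J]$, the \emph{block} $B=B_{j,T}$ consists of the samples that, during the first $j$ rounds, are read in exactly the segments of $T$. Put $A_T=\bigcup_{l\in T}A_l$. Define the \emph{exterior} of the block and, for $T\ne\emptyset$, its \emph{view}:
\begin{align*}
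\cE_{j,T}&=\big(\bth,\bs s,\bs y,\bs u,\bs P,\ \Pi_{jr/J},\ (\bs x_a,\tx_a)_{a\notin B}\big),\\
\cV_{j,T}&=\big(\bs u,\bs P,\ \Pi_{\max T},\ (B_{i,T})_{i\le j},\ (\tx_a,y_a)_{a\in A_T},\ (\bs x_a)_{a\in A_T\setminus B}\big).
\end{align*}
(The set $B_{i,T}$ is empty unless $T\subseteq[ir/J]$.) The view contains the transcript only up to the last time the block was read. We drop the subscripts when they are clear. Let $\cV^\circ$ be the view with $\tX_B$ removed; it is a function of $\cE$.

The views of a sample increase with time. Indeed, let $i<j$ and $T'=T\cap[ir/J]\ne\emptyset$. Then $B_{j,T}\subseteq B_{i,T'}$ and $A_{T'}\subseteq A_T$. If $T'\ne T$, the blocks listed in $\cV_{i,T'}$ are determined by $\Pi_{\max T}$. Hence $\cV_{i,T'}$ is a function of $\cV_{j,T}$.

\begin{lemma}\label{lem:gibbs}
Let $T\neq\emptyset$ and $\cH=-\|\bs s_B-\tX_B\bth\|^2/(2\tilde\sigma^2)$.
\begin{enumerate}
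\item[$(i)$] Given $\cE$, the matrix $\tX_B$ has density proportional to $\tilde f(\tX_B)\exp(\cH-\|\tX_B\|_F^2/2\kappa)$, where $\tilde f$ is smooth, positive and determined by $\cV^\circ$.
\item[$(ii)$] Given $\cV$, the law of $\cE$ is proportional to $e^{\cH}\nu(\dd\cE)$, where $\nu$ is determined by $\cV^\circ$. The law of $\bs X_B$ given $(\cE,\cV)$ is determined by $\cV$ and does not involve $\bs P$.
\item[$(iii)$] The matrix $\bs D=\nabla\log\tilde f(\tX_B)$ satisfies $\|\bs D\|_\op=O(\sqrt d)$ and $\|\bs D\|_F=o(d)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix the value $\pi$ of $\Pi_{jr/J}$, which fixes $B$. Only the factors of \eqref{eq:product} with $l\in T$ involve $\bs X_B$. Their product $f(\bs X_B)$ is a function determined by $\cV^\circ$. Given $\cE$, the density of $(\tX_B,\bs N_B)$ is therefore proportional to
\[
f\big(\tX_B/\kappa+\epsilon\bs N_B/\sqrt\kappa\big)\exp\big(\cH-\|\tX_B\|_F^2/2\kappa-\|\bs N_B\|_F^2/2\big).
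\]
Let $\tilde f$ be the Gaussian average of the first factor over $\bs N_B$. This gives $(i)$ and the second claim in $(ii)$. Bayes' rule gives the first claim, with $\nu$ equal to the law of $\cE$ given $\cV^\circ$ divided by the normalizing constant in $(i)$.

Differentiating the Gaussian average gives $\bs D=\E[\bs N_B\mid\cV]/(\epsilon\sqrt\kappa)$. The operator norm bound follows from $\|\bs N\|_\op=O(\sqrt d)$. A standard Gaussian vector conditioned on an event of probability $p$ has mean of squared norm at most $2\log(1/p)$. Thus $\|\bs D\|_F^2\le2\epsilon^{-2}\log(1/\tilde f)$. Finally $\E[1/\tilde f]\le\sum_\pi\E[f^\pi/\tilde f^\pi]$, and each term is at most $1$. Jensen's inequality gives $\E\log(1/\tilde f)=o(d^2)$.
\end{proof}

Write $\E_\cV$ for expectation given $\cV$. For $T\ne\emptyset$ and $a\in B$ define
\begin{equation}\label{eq:def}
\bs m=\E_\cV\bth,\quad \bs\xi=\bth-\bs m,\quad q=\|\bs m\|^2,\quad \bs g=\E_\cV\bl_B,\quad \omega_a=\<\tx_a,\bs m\>-\kappa(1-q)g_a .
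\end{equation}
Let $(\omega_a^j,q_a^j,g_a^j)$ be the values of $(\omega_a,q,g_a)$ for the block containing $a$ after round $j$. We set them to zero if $a$ has not yet been read. Let $I_a^j$ indicate that $a$ is read in round $j$. The event $\{a\in B_{j,T}\}$ is determined by $\cV_{j,T}$. By Jensen's inequality, all moments of $\omega_a^j$ and $g_a^j$ are therefore bounded uniformly in $a,d,r$.

\begin{lemma}\label{lem:pin}
Let $T\ne\emptyset$.
\begin{enumerate}
\item[$(i)$] Let $\bs v\in\R^d$ and $\bs v'\in\R^B$ have norm $O(1)$, and be independent of $(\bth,\bs s)$ given $\cV$. Then $\<\bs v,\bs\xi\>=o(1)$ and $\<\bs v',\bl_B-\bs g\>=o(\sqrt d)$.
\item[$(ii)$] $\|\bs D\bs\xi\|=o(\sqrt d)$ and $\|\bs D^\sT(\bl_B-\bs g)\|=o(d)$.
\item[$(iii)$] $\frac1n\E\sum_a(1-I_a^j)|q_a^j-q_a^{j-1}|\le Cr^{-1/4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The observation $\bs P$ is a Gaussian channel for $\bs\beta=(\sqrt d\,\bth,\bs s)$. We use two standard identities for such a channel, valid under conditioning on any variables independent of its noise \cite{GSV05,EM22}. The $\lambda$-derivative of the mutual information is half the minimum mean square error. The $\lambda$-derivative of that error is $-\E\|\bs\Sigma\|_F^2$, where $\bs\Sigma$ is the posterior covariance.

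Integrating the second identity, $\bs\Sigma=\Cov(\bs\beta\mid\cV)$ satisfies $\E\|\bs\Sigma\|_F^2\le\E\|\bs\beta\|^2/\epsilon\le Cd/\epsilon$. Both $\sqrt d\,\bth$ and $\bl_B$ are images of $\bs\beta$ under $\cV$-measurable linear maps of norm $O(1)$. Their conditional covariances $\bs\Sigma'$ therefore have Frobenius norm of order $\sqrt d$ in probability. This proves $(i)$. Claim $(ii)$ follows because the relevant traces are at most $\|\bs D\|_\op\|\bs D\|_F\|\bs\Sigma'\|_F$, which is $o(d^2)$ in probability.

For $(iii)$, let $\emptyset\neq T\subseteq[(j-1)r/J]$. Let $\mathcal W,\mathcal W'$ be $\cV_{j,T},\cV_{j-1,T}$ with $\bs P$ removed, and $B'=B_{j-1,T}$. Then $\mathcal W$ is a function of $\mathcal W'$, $\bs X_{B'}$ and the subset $B_{j,T}\subseteq B'$. By Lemma \ref{lem:gibbs}$(ii)$, $\bs X_{B'}$ is independent of $\bs\beta$ given $\mathcal W'$. So, for each value of $\mathcal W'$, the mutual information between $\bs\beta$ and $\mathcal W$ is at most $|B'|\le\lceil tn/r\rceil$. Revealing $\mathcal W$ lowers the information carried by the channel by at most this amount. Integrating the first identity gives
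\[
d\,\E\big[\|\bs m_{j,T}-\bs m_{j-1,T}\|^2\mid\mathcal W'\big]\le2\lceil tn/r\rceil/\epsilon .
\]
Now use $|q_{j,T}-q_{j-1,T}|\le2\|\bs m_{j,T}-\bs m_{j-1,T}\|$, multiply by the $\mathcal W'$-measurable weight $|B'|/n$, and sum over $T$.
\end{proof}

\subsection{A short transcript does not affect integration by parts}

For $T\ne\emptyset$ define
\begin{equation}\label{eq:R}
\bs R_T=\frac1d\tX_B^\sT(\bl_B-\bs g)-\kappa\big(c\,\bth-\E_\cV[c\,\bth]\big),\qquad c=\frac1d\sum_{a\in B}\big(\ell_a(\ell_a-g_a)-\tilde\sigma^{-2}\big).
\end{equation}
This is the part of the score of the block that its view cannot predict. The next lemma shows that it is invisible from the exterior. It also gives a Stein identity for $\tilde z_a$.

\begin{lemma}\label{lem:ibp}
Let $T\neq\emptyset$.
\begin{enumerate}
\item[$(i)$] If $\bs v$ is a function of $\cE$ and $\|\bs v\|=O(1)$, then $\<\bs v,\bs R_T\>=o(1)$.
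\item[$(ii)$] Let $\phi$ be smooth and bounded with bounded derivatives, and let $\chi_a\in[-1,1]$ be determined by $\cV^\circ$. Put $\phi_a=\chi_a\,\phi(\tilde z_a,(\omega_a^i,q_a^i,g_a^i)_{i\le j})$, and let $\partial_z$ be the derivative in the first argument. Then
\begin{equation}\label{eq:stein}
\frac1d\sum_{a\in B}\Big[(\tilde z_a-\omega_a)\phi_a-\kappa(1-q)(\partial_z\phi_a+\ell_a\phi_a)\Big]=o(1).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
All derivatives are with respect to $\tX_B$, with $\cE$ held fixed, and $\nabla_a$ is the gradient in row $a$. We have $\nabla\cH=\bl_B\bth^\sT$. By Lemma \ref{lem:gibbs}$(ii)$,
\begin{equation}\label{eq:deriv}
\nabla\,\E_\cV\Phi=\E_\cV\nabla\Phi+\Cov_\cV(\Phi,\bl_B\bth^\sT)
\end{equation}
for the observables $\Phi$ below, which grow polynomially in $\bs s$. (The normalizing constant is locally comparable to a Laplace transform that is finite almost everywhere, hence everywhere. This justifies differentiation.) The same formula holds for the earlier views of the block, because their blocks contain $B$.

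For a matrix field $\bs K$ put
\[
\mathcal D(\bs K)=\frac1d\big(\<\tX_B/\kappa-\bl_B\bth^\sT,\bs K\>-\dv\bs K\big).
\]
Integration by parts in the density of Lemma \ref{lem:gibbs}$(i)$ gives
\begin{equation}\label{eq:ibp}
\E[\Xi\,\mathcal D(\bs K)]=\frac1d\E[\Xi\<\bs D,\bs K\>]+\frac1d\E\<\nabla\Xi,\bs K\>.
\end{equation}
There are no boundary terms, since all quantities below and their derivatives have finite moments. In case $(i)$ take $\bs K=(\bl_B-\bs g)\bs v^\sT$ and $\Xi=\<\bs v,\bs R_T\>$. In case $(ii)$ take $\bs K=\bs\phi\,\bs\xi^\sT$, and let $\Xi$ be the left side of \eqref{eq:stein}. In both cases $\Xi=O(1)$. We show that the right side of \eqref{eq:ibp} tends to zero and that $\kappa\mathcal D(\bs K)=\Xi+o(1)$. It then follows that $\E\Xi^2\to0$.

Lemma \ref{lem:pin}$(ii)$ gives $\<\bs D,\bs K\>=o(d)$. For the last term of \eqref{eq:ibp}, let $(\bth',\bl')$ be an independent draw from the posterior given $\cV$, or given an earlier view. Lemma \ref{lem:pin}$(i)$ shows that $\<\bl'_B\bth'^\sT,\bs K\>=o(d)$ for both choices of $\bs K$. Also $\|\bs K\|_\op=O(\sqrt d)$. By \eqref{eq:deriv} and Cauchy--Schwarz, the derivatives in direction $\bs K$ of
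\[
\bs m,\qquad q,\qquad \bs g/\sqrt d,\qquad \bs\omega/\sqrt d,\qquad \E_\cV[c\,\bth],
\]
and of the first four quantities for earlier views, have norm $o(d)$. Those of $\tX_B/\sqrt d$, $\tilde{\bs z}_B/\sqrt d$ and $\bl_B/\sqrt d$ are $O(1)$. As a function of all these quantities, $\Xi$ has gradient $O(1)$. Hence $\<\nabla\Xi,\bs K\>=o(d)$.

In case $(i)$ we have
\[
\nabla_a\ell_a=-\bth/\tilde\sigma^2,\qquad \nabla_ag_a=\E_\cV\big[(\ell_a(\ell_a-g_a)-\tilde\sigma^{-2})\bth\big].
\]
Substitution gives $\kappa\mathcal D(\bs K)=\Xi$ exactly.

In case $(ii)$, Lemma \ref{lem:pin}$(i)$ gives $\<\bth,\bs\xi\>=1-q+o(1)$. By \eqref{eq:deriv}, the divergence of $\bs m$ in row $a$ is
\[
\E_\cV[\ell_a\<\bth,\bs\xi\>]=(1-q)g_a+o(1).
\]
The same formula shows that $\nabla_a\omega_a^i$, $\nabla_aq_a^i$ and $\nabla_ag_a^i$ are $\cV$-measurable vectors of norm $O(1)$. For example, $\nabla_a\<\tx_a,\bs m\>=\bs m+\Cov_\cV(\tilde z_a,\ell_a\bth)$. Their inner products with $\bs\xi$ are therefore $o(1)$. Since $\nabla_a\tilde z_a=\bth$, we obtain
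\[
\<\nabla_a\phi_a,\bs\xi\>=(1-q)\partial_z\phi_a+o(1).
\]
These errors are uniform in $a$, so
\[
\kappa\mathcal D(\bs K)=\frac1d\sum_{a\in B}\Big[(\tilde z_a-\<\tx_a,\bs m\>)\phi_a-\kappa(1-q)(\ell_a\phi_a+\partial_z\phi_a-g_a\phi_a)\Big]+o(1)=\Xi+o(1).\qedhere
\]
\end{proof}

For the unread block $B=B_{j,\emptyset}$, put $\bs R_\emptyset=\tX_B^\sT\bl_B/d$. By \eqref{eq:product}, the unread samples keep their original law given $\bth$ and the transcript. Hence $\<\bth,\bs R_\emptyset\>=o(1)$. Given $\cE$ and $\bl$, their components orthogonal to $\bth$ are independent Gaussians. Thus Lemma \ref{lem:ibp}$(i)$ also holds for $T=\emptyset$, and
\begin{equation}\label{eq:unread}
\|\bs R_\emptyset\|^2=\kappa\|\bl_B\|^2/d+o(1).
\end{equation}

\subsection{The predictable scores bound the accuracy}\label{sec:bessel}

\begin{lemma}\label{lem:bessel}
Let $\hat\Gamma_j=\gamma_0+\frac1d\sum_a(g_a^j)^2$. There is a random variable $\Lambda\ge0$ with $\E\Lambda\le C$ such that the following holds. Let $T_0\subseteq[jr/J]$ with $|T_0|\le k$. Let the unit vector $\bs e$ be a function of $\bs u,\bs P,\Pi_{jr/J}$ and $(\bs x_a,\tx_a,y_a)_{a\in A_{T_0}}$. Then
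\begin{equation}\label{eq:bessel}
\<\bs e,\bth\>^2\le\frac{\hat\Gamma_j}{1+\hat\Gamma_j}+\frac{C\Lambda}{\sqrt k}+o(1).
\end{equation}
\end{lemma}

\begin{proof}
Given $(\tX,\bs N,\bs s,\bs y,\bs u,\bs P)$, the log-likelihood of $\bth$ has gradient $d\bs S$, where
\[
\bs S=\frac1d\tX^\sT\bl+\sqrt{\gamma_0/d}\,\bs n_0+\sqrt{\lambda/d}\,\bs n_1,\qquad \|\bs S\|^2=\gamma_0+\lambda+\kappa\|\bl\|^2/d+o(1).
\]
The second identity holds because $\tX,\bl,\bs n_0,\bs n_1$ are independent. Let $\alpha=\<\bs e,\bth\>$ and $\bs v=\bs e-\alpha\bth$. The tangent field $\bs v$ has divergence $-(d-1)\alpha$ on the sphere. Put $\Xi=\<\bs S,\bs v\>-(1-1/d)\alpha$. Integration by parts in the posterior of $\bth$ gives $\E\Xi^2=-d^{-1}\E\<\nabla_{\bth}\Xi,\bs v\>$. Since $\nabla_{\bth}\bs S=-\tX^\sT\tX/(d\tilde\sigma^2)-(\gamma_0+\lambda)\bs I$ has norm $O(1)$, this tends to zero. Thus $\alpha=\<\bs S,\bs v\>+o(1)$.

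Let $\cT$ be the family of $T\subseteq[jr/J]$ with $1\le|T|\le k$ and $T\cap T_0=\emptyset$. Put $\bs R=\bs R_\emptyset+\sum_{T\in\cT}\bs R_T$. The blocks in this sum are disjoint from $A_{T_0}$, so $\bs v$ is a function of each of their exteriors. Their number does not depend on $d$. Lemma \ref{lem:ibp}$(i)$ therefore gives $\alpha=\<\bs S-\bs R,\bs v\>+o(1)$, whence
\begin{equation}\label{eq:vt}
\alpha^2\le(1-\alpha^2)\|\bs S-\bs R\|^2+o(1).
\end{equation}

It remains to compute $\|\bs S-\bs R\|^2$. Let $\bs S_T=\tX_B^\sT\bl_B/d$ for $B=B_{j,T}$. The vector $\bs S-\bs S_T$ is a function of $\cE_{j,T}$. So is $\bs R_{T'}$ whenever $T'\ne T$ and $T'\cap T=\emptyset$. By Lemma \ref{lem:ibp}$(i)$,
\begin{equation}\label{eq:expand}
\|\bs S-\bs R\|^2=\|\bs S\|^2-\|\bs R_\emptyset\|^2-2\sum_{T\in\cT}\<\bs R_T,\bs S_T\>+\sum_{T,T'\in\cT:\,T\cap T'\ne\emptyset}\<\bs R_T,\bs R_{T'}\>+o(1).
\end{equation}
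By inclusion--exclusion, the last sum equals
\begin{equation}\label{eq:ie}
\sum_{L\ne\emptyset}(-1)^{|L|+1}\Big\|\sum_{T\in\cT,\,T\supseteq L}\bs R_T\Big\|^2 .
\end{equation}
The union $U_L$ of the blocks in an inner sum lies in a single set $A_l$, and few rows of a Gaussian matrix are nearly orthogonal. Precisely, let $\eta_r=C\sqrt{(\log r)/r}$. Gaussian concentration of singular values and a union bound show that, with probability tending to one,
\[
\|\tX_A\tX_A^\sT/d-\bs I\|_\op\le\eta_r\qquad\text{for all }|A|\le\lceil tn/r\rceil .
\]
For $a$ in a block with view $\cV$, let $b_a=|\ell_a(\ell_a-g_a)|+\E_\cV|\ell_a(\ell_a-g_a)|+2\tilde\sigma^{-2}$, and let $b_a=0$ for unread $a$. The terms of \eqref{eq:R} involving $c$ contribute to the inner sum a vector of norm at most
\[
\frac\kappa d\sum_{a\in U_L}b_a\le C\eta_r\Big(\frac1d\sum_{a\in U_L}b_a^2\Big)^{1/2}.
\]
Consequently
\[
\Big|\,\Big\|\sum_{T\in\cT,\,T\supseteq L}\bs R_T\Big\|^2-\frac1d\sum_{a\in U_L}(\ell_a-g_a^j)^2\Big|\le\frac{C\eta_r}d\sum_{a\in U_L}\big(\ell_a^2+(g_a^j)^2+b_a^2\big).
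\]
Put $\Lambda=1+\frac1d\sum_a(\ell_a^4+(g_a^j)^2+b_a^2)$, and let $U_*$ be the union of the blocks in $\cT$. Each sample of $U_*$ belongs to at most $2^k$ sets $U_L$, and the corresponding signs in \eqref{eq:ie} sum to one. So \eqref{eq:ie} is within $C2^k\eta_r\Lambda$ of $\frac1d\sum_{U_*}(\ell_a-g_a^j)^2$. In the same way, $\sum_\cT\<\bs R_T,\bs S_T\>$ is within $C\eta_r\Lambda$ of $\frac1d\sum_{U_*}\ell_a(\ell_a-g_a^j)$. Substituting these estimates and \eqref{eq:unread} in \eqref{eq:expand},
\[
\|\bs S-\bs R\|^2\le\gamma_0+\frac1d\sum_{a\in U_*}(g_a^j)^2+\frac1d\sum_{a\notin U_*\cup B_{j,\emptyset}}\ell_a^2+C2^k\eta_r\Lambda+o(1).
\]
The second sum has at most $k\lceil tn/r\rceil+tn/k$ terms, so by Cauchy--Schwarz it contributes at most $C\Lambda/\sqrt k$. Since also $2^k\eta_r\le C/\sqrt k$, \eqref{eq:vt} implies \eqref{eq:bessel}.
\end{proof}

With $j=J$ and $T_0=\emptyset$, the lemma bounds $\rho(\hat\bth)$. With $T_0=T$ and $\bs e=\bs m_{j,T}/\|\bs m_{j,T}\|$, it bounds $q_{j,T}$, because $\<\bs e,\bs\xi\>=o(1)$. So the right side of \eqref{eq:bessel} bounds $q_a^j$ for all but $tn/k$ samples.

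\subsection{Every algorithm is dominated by a policy}

We now pass to the law of a typical sample.

\begin{lemma}\label{lem:limit}
There are random variables $(Z,Y,(I_j,\omega_j,Q_j,g_j)_{j\le J})$, with $(Z,Y)$ distributed as in Section \ref{sec:main}, that have the following properties. Let $\cR_j=\{I_1+\dots+I_j\ge1\}$. Let $\cF_j$ be generated by $Y\mathbf 1_{\cR_j}$ and the variables of index at most $j$. Define $\hat q_j$ by $\snr(\hat q_j)=\gamma_0+\delta\E g_j^2$, with $\omega_0=Q_0=g_0=0$.
\begin{enumerate}
\item[$(i)$] $\E I_j\le t/J$. The event $\cR_j$ is independent of $(Z,Y)$, and $\omega_j=Q_j=g_j=0$ outside it.
\item[$(ii)$] $Q_j\le\hat q_j$ and $\bar q\le\hat q_J$. On $\{I_j=0\}$ we have $Q_j=Q_{j-1}$.
\item[$(iii)$] On $\cR_j$, the law of $Z$ given $\cF_j$ is $\mu_{Y,\omega_j,Q_j}$, and $g_j=\E[\sg(Y,Z,1)\mid\cF_j]=\sg(Y,\omega_j,Q_j)$.
\end{enumerate}
For a non-adaptive algorithm, $(I_1,\dots,I_J)$ is independent of $(Z,Y)$ and can be included in every $\cF_j$.
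\end{lemma}

\begin{proof}
We first replace $\ell_a$ by $\sg(y_a,z_a,1)$. Condition on $(\bth,\bs X,\tX,\bs y,\bs u,\bs P)$, which determines all the views. The $\ell_a$ are then independent, and the mean of $\ell_a$ depends only on $(z_a,y_a,\lambda)$ and on the pair $(\<\bs x_a',\bth\>,\sqrt\lambda s_a+n_{2,a})$. As $r\to\infty$, this pair becomes independent of $(z_a,\zeta_a,y_a)$ in total variation, and $\ell_a-\zeta_a/\sigma\to0$ in $L^2$. Hence the conditional mean tends to $\sg(y_a,z_a,1)$ in $L^1$. For bounded weights $\phi_a$ determined by the conditioning, $\frac1n\sum_a\phi_a(\ell_a-\sg(y_a,z_a,1))$ therefore tends to zero in probability as $d\to\infty$ and then $r\to\infty$.

The following quantities vanish in the same double limit:
\begin{itemize}
\item the sum of \eqref{eq:stein} over $T\ne\emptyset$;
\item the average of $\phi_a(\ell_a-g_a^j)$ over the samples read by round $j$, when $\phi$ does not depend on $z$, by Lemma \ref{lem:pin}$(i)$;
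\item the errors in Lemma \ref{lem:pin}$(iii)$ and in Lemma \ref{lem:bessel}, and $\frac1n\sum_a(\tilde z_a-z_a)^2$;
\item the errors in the law of large numbers for $(z_a,y_a,\sg(y_a,z_a,1))$, over all samples and over the unread samples, and in the non-adaptive case over the samples with a given pattern $(I_a^j)_{j\le J}$.
\end{itemize}
All averages here are normalized by $n$. Fix a countable determining family of test functions. Let $r=r(d)\to\infty$ slowly enough that all these quantities tend to zero in probability.

Consider the empirical law of $(z_a,y_a,\sg(y_a,z_a,1),(I_a^j,\omega_a^j,q_a^j,g_a^j)_{j\le J})$. The fourth moments of its coordinates other than $y_a$ are bounded in probability. The event $\{\rho(\hat\bth)\ge\bar q\}$ has probability bounded below. We can therefore choose a subsequence, and one outcome in this event for each $d$ in it, such that all the errors tend to zero, the fourth moments stay bounded, and the empirical laws converge weakly. Let the random variables have the limiting law.

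Properties $(i)$ and $(ii)$ follow directly, as does $g_j=\E[\sg(Y,Z,1)\mid\cF_j]$. From \eqref{eq:stein}, almost surely on $\cR_j$ and for all $\phi\in C_c^\infty(\R)$,
\[
\E\Big[(Z-\omega_j)\phi(Z)-(1-Q_j)\big(\phi'(Z)+\phi(Z)\,\partial_z\log p_1(Y|Z)\big)\,\Big|\,\cF_j\Big]=0 .
\]
Since $Q_j<1$, this is a first order linear differential equation with smooth coefficients for the conditional law. Its only solution among probability measures is $\mu_{Y,\omega_j,Q_j}$. The mean of $\sg(Y,Z,1)$ under this law is $\sg(Y,\omega_j,Q_j)$. In the non-adaptive case the whole pattern of sample $a$ is deterministic, so $\chi_a$ may depend on it. This gives the last statement.
\end{proof}

An algorithm would like to reread exactly those samples whose prediction has changed since the last read. The next lemma shows that it cannot tell which they are.

\begin{lemma}\label{lem:rigid}
Given $\cF_{j-1}$, the decision $I_j$ is independent of $(Z,Y)$. On $\{I_j=0\}$ we have $(\omega_j,g_j)=(\omega_{j-1},g_{j-1})$.
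\end{lemma}

\begin{proof}
Outside $\cR_{j-1}$ this follows from Lemma \ref{lem:limit}$(i)$. On $\cR_{j-1}$ the label $Y$ is known. On $\{I_j=0\}$ the two posteriors have the same parameter $Q=Q_{j-1}$, so their density ratio is exponential in $z$. By Bayes' rule, for almost every $z\in\R$,
\[
\PP(I_j=0\mid\cF_{j-1},Z=z)=\E\Big[\mathbf 1_{\{I_j=0\}}\,K\exp\Big(\frac{(\omega_j-\omega_{j-1})z}{1-Q}\Big)\,\Big|\,\cF_{j-1}\Big],
\]
where $K>0$ does not depend on $z$. The left side is at most one. Letting $z\to\pm\infty$ forces $\omega_j=\omega_{j-1}$ almost surely on $\{I_j=0\}$. The right side is then constant in $z$.
\end{proof}

The sequence $g_j=\E[\sg(Y,Z,1)\mid\cF_j]$ is a martingale, so $\hat q_0\le\hat q_1\le\dots\le\hat q_J$.

\begin{lemma}\label{lem:simulate}
There is a policy with levels $\hat q_1,\dots,\hat q_J$ and cost at most $t$ such that $\E(G^{(j)})^2\ge\E g_j^2$ for all $j$. It is non-adaptive if the algorithm is.
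\end{lemma}

\begin{proof}
Let $\Psi_j$ be the variables generating $\cF_j$. We construct a policy that, after round $j$, holds a copy of $\Psi_j$ with the correct joint law with $(Z,Y)$. In the non-adaptive case it starts by drawing the whole pattern from its seed. In round $j$ it draws $I_j$ from its law given $\Psi_{j-1}$. By Lemma \ref{lem:rigid} the joint law remains correct, and nothing more is needed if $I_j=0$.

If $I_j=1$, the policy observes $(Y,\Omega_{\hat q_j})$. By the Markov property, its posterior for $Z$ is $\mu_{Y,\Omega_{\hat q_j},\hat q_j}$. On the probability space of Lemma \ref{lem:limit}, let $\omega'$ be the value at time $\hat q_j$ of an independent Brownian bridge from $(Q_j,\omega_j)$ to $(1,Z)$. By Lemma \ref{lem:limit}$(iii)$, the law of $Z$ given $(\Psi_j,\omega')$ is $\mu_{Y,\omega',\hat q_j}$.

Now condition on $\Psi_{j-1}$, $Y$ and $I_j=1$. We have written the same law of $Z$ in two ways as a mixture of the measures $\mu_{Y,\,\cdot\,,\hat q_j}$. The mixing measure is unique: after division by $\varphi_{1-\hat q_j}(z)p_1(Y|z)$, the density of the mixture is the Laplace transform of a fixed positive reweighting of it. So $(\omega',Z)$ and $(\Omega_{\hat q_j},Z)$ have the same conditional law. Moreover $\Psi_j$ is independent of $Z$ given $(\Psi_{j-1},Y,\omega')$. The policy can therefore draw $\Psi_j$ from its conditional law, using $\Omega_{\hat q_j}$ for $\omega'$.

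The cost is $\sum_j\E I_j\le t$. The policy knows its copy of $\Psi_j$, so Jensen's inequality gives $\E(G^{(j)})^2\ge\E g_j^2$.
\end{proof}

We can now conclude. Since $g_j=g_{j-1}$ unless $I_j=1$, and $\E g_j^4\le3/\sigma^4$,
\[
\snr(\hat q_j)-\snr(\hat q_{j-1})\le\delta\,\E[g_j^2I_j]\le C/\sqrt J .
\]
For $q\in(\hat q_{j-1},\hat q_j]$, the policy of Lemma \ref{lem:simulate} therefore satisfies
\[
\Gamma(q)\ge\snr(\hat q_{j-1})\ge\snr(q)-C/\sqrt J .
\]
For $q\le\hat q_0$ we have $\Gamma(q)\ge\gamma_0\ge\snr(q)$. Since $\bar q\le\hat q_J$ and $J$ is arbitrary, Lemma \ref{lem:cont} gives $\bar q\le q_\ad(t)$, and $\bar q\le q_\na(t)$ in the non-adaptive case. This proves Theorem \ref{thm:main}$(a)$.

\section{The value of adaptivity}\label{sec:when}

By \eqref{eq:ito} below, the martingale $G$ has quadratic variation $\int H_q^2\,\dd q$. The value of rereading a sample is the variation accumulated since its last read. It is thus governed by $H$, whereas common importance sampling rules are based on the size of the gradient \cite{ZZ15}, which corresponds to $G$.

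\begin{corollary}
In linear regression, $h(s,w)=s$, we have $q_\ad(t)=q_\na(t)$ for all $t$.
\end{corollary}

\begin{proof}
Here $H_q=-1/(1-q+\sigma^2)$ is deterministic, so $G_q^2-\sF(q)$ is a centered martingale. The event $\{\tau_j\ge0\}$ depends only on the seed. Optional stopping gives $\E(G^{(j)})^2=\E[\sF(\tau_j);\tau_j\ge0]$. Replacing $(I_1,\dots,I_J)$ by an independent copy changes neither $\Gamma$ nor the cost.
\end{proof}

We next solve the control problem where the running time diverges. Let $T_\ad(\bar q)$ and $T_\na(\bar q)$ be the infimum cost of a policy, respectively a non-adaptive policy, reaching $\bar q$. By Theorem \ref{thm:main} these are the optimal numbers of epochs. Write $\Delta_\delta(q)=\gamma_0+\delta\sF(q)-\snr(q)$.

\begin{theorem}\label{thm:crit}
Suppose that $\Delta_{\delta_c}$ is positive on $[0,\bar q]$ except for a zero at $q_c\in(0,\bar q)$. Let $\mathcal I(\delta)=\int_0^{\bar q}\dd q/\Delta_\delta(q)$. As $\delta\downarrow\delta_c$, we have $\mathcal I(\delta)\to\infty$ and
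\[
T_\ad(\bar q)\sim\frac{\delta_c}2\,(\E|H_{q_c}|)^2\,\mathcal I(\delta),\qquad T_\na(\bar q)\sim\frac{\delta_c}2\,\E[H_{q_c}^2]\,\mathcal I(\delta).
\]
\end{theorem}

The hypothesis describes a jump in the limiting error of AMP, such as the one computed for phase retrieval in \cite{BKM19}. The policy in the proof rereads each sample at a rate proportional to $|H|$. This is a form of the square root rule of broadcast scheduling \cite{AW85}.

\begin{proof}
The function $\sF$ is $C^1$, with $\sF'(q)=\E H_q^2$. Hence $\Delta_{\delta_c}'(q_c)=0$, which gives $\E H_{q_c}^2>0$ and $\mathcal I(\delta)\to\infty$. Fix a large $L$. Choose an interval $\mathcal N$ around $q_c$ on which $|\Delta'_\delta|\le L^{-2}$ for $\delta$ near $\delta_c$. Let $\underline H$ and $\overline H$ be the infimum and supremum of $|H_q|$ on $\mathcal N$. Both tend to $|H_{q_c}|$ in every $L^p$ as $\mathcal N$ shrinks.

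Tile $\mathcal N$, up to one incomplete piece, by windows $(p,p+l]$ with $l=L\Delta_\delta(p)$. On each window $\Delta_\delta$ is within a factor $1\pm1/L$ of $\Delta_\delta(p)$. The number of windows is thus $(1+O(1/L))\mathcal I(\delta)/L$ for $\delta$ near $\delta_c$. By optional stopping, the constraint $\Gamma(q)\ge\snr(q)$ at a point of the window implies
\begin{equation}\label{eq:stale}
\delta\,\E\int_{\tau_{j(q)}\vee p}^qH_x^2\,\dd x\le\Delta_\delta(q).
\end{equation}
The two are equivalent if the policy always reads at level $p$.

For the lower bound, let $N$ be the number of reads inside the window. They cut it into at most $N+1$ intervals. Integrating \eqref{eq:stale} over the window gives
\[
\frac{\delta l^2}2\,\E\frac{\underline H^2}{N+1}\le(1+1/L)\,l\,\Delta_\delta(p).
\]
By Cauchy--Schwarz, $\E[N+1]\ge\delta L(\E\underline H)^2/(2+2/L)$. For a non-adaptive policy $N$ is independent of $\underline H$, and Jensen's inequality gives the same bound with $\E\underline H^2$ in place of $(\E\underline H)^2$.

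For the upper bound, read at $p$. Then read on an arithmetic progression with spacing $b\Delta_\delta(p)/(|H_p|+1/L)$ and a uniformly random offset. The left side of \eqref{eq:stale} is at most
\[
\frac{\delta b\Delta_\delta(p)}2\,\E\frac{\overline H^2}{\underline H+1/L}.
\]
For small $\mathcal N$ and $\delta$ near $\delta_c$, the constraint thus holds strictly with $b=(2-4/L)/(\delta_c\E|H_{q_c}|)$. The levels can then be rounded to a fine finite grid. The cost per window is at most $2+(L\E\overline H+1)/b$. In the non-adaptive case use the constant spacing $(2-4/L)\Delta_\delta(p)/(\delta_c\E H^2_{q_c})$. Outside the windows $\Delta_\delta$ is bounded below, so reading at every point of a fixed fine grid suffices and has bounded cost.

Sum over the windows. Then let $\delta\downarrow\delta_c$, shrink $\mathcal N$, and let $L\to\infty$.
\end{proof}

\appendix

\section{Continuity of the control problem}\label{app:policy}

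We use the filtration $\sigma(U,Y,\Omega_{\le q})$. In this filtration $\tau_j\vee p$ is a stopping time for each $p\ge0$, because the decision not to read again is made from earlier observations. Conditioning on $Y$ is a Doob transform, so $\bar\Omega_q=\Omega_q-\int_0^qG_x\,\dd x$ is a Brownian motion. Since $G$ is a martingale, It\^o's formula gives
\begin{equation}\label{eq:ito}
\dd G_q=H_q\,\dd\bar\Omega_q,\qquad H_q=\frac{\operatorname{Var}(S\mid Y,\Omega_q)}{(1-q+\sigma^2)^2}-\frac1{1-q+\sigma^2}.
\end{equation}
By Doob's inequality, $\sup_q|G_q|$ and $\sup_q|H_q|$ have finite moments of all orders. Hence $\sF$ is $C^1$ with $\sF'(q)=\E H_q^2$. The Burkholder--Davis--Gundy inequality gives
\begin{equation}\label{eq:bdg}
\E\sup_{p\le x\le q}(G_x-G_p)^4\le C(q-p)^2 .
\end{equation}

If $q'<q_\infty$, then $\gamma_0+\delta\sF-\snr$ is bounded below by a positive constant on $[0,q']$. The policy that reads at every point of a fine grid containing $0$ therefore has $\Gamma\ge\snr+\beta$ on $(0,q']$, for some $\beta>0$. We call it the \emph{exhaustive} policy. It shows that $\lim_{t\to\infty}q_\na(t)\ge q_\infty$. The next lemma shows in particular that $q_\ad(t)\le q_\infty$.

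\begin{lemma}\label{lem:cont}
Let $t>0$. Suppose that for every $\eta>0$ some policy of cost at most $t$ satisfies $\Gamma\ge\snr-\eta$ on $(0,\bar q]$. Then $\bar q\le q_\infty$. Moreover, for each $q'\in(0,\bar q)$, some policy of cost less than $t$ satisfies $\inf_{(0,q']}(\Gamma-\snr)>0$. The same holds within the class of non-adaptive policies.
\end{lemma}

\begin{proof}
Take such a policy and delete its levels $q_j\ge\bar q$. Let
\[
D_j=\eta+\delta\,\E(G_{\tau_j\vee q_\infty}-G_{q_\infty})^2 .
\]
By optional stopping, $D_j$ is nondecreasing and $\gamma_0+\delta\E(G^{(j)})^2+\eta\le\snr(q_\infty)+D_j$. Since $\snr'\ge1$, the hypothesis gives $q_j-q_\infty\le D_{j-1}$ and $\bar q-q_\infty\le D_J$. By Cauchy--Schwarz and \eqref{eq:bdg}, for $i<j$,
\[
D_j\le D_i+CD_{j-1}\,\PP(I_{i+1}+\dots+I_j\ge1)^{1/2}.
\]
So a single round multiplies $D$ by at most $1+C$, and consecutive rounds of total cost at most $1/(4C^2)$ multiply it by at most $2$. The rounds can be divided into at most $16C^2t+2$ groups of these two kinds. Hence $D_J\le C_t\eta$, with $C_t$ independent of the policy. Letting $\eta\to0$ gives $\bar q\le q_\infty$.

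Now fix $q'<\bar q$ and a small $\alpha\in(0,t)$. Cancel the last rounds of the policy, one of them only with a suitable probability, so that the cost is at most $t-\alpha$ and the cancelled cost is at most $\alpha$. By Cauchy--Schwarz, the new policy has profile at least $\min\{\Gamma(q),\Gamma(\bar q)-C\sqrt\alpha\}$. Choose $\alpha$ with $C\sqrt\alpha\le\snr(\bar q)-\snr(q')$. The profile is then at least $\snr-\eta$ on $(0,q']$. With probability $2\eta/\beta$, use the exhaustive policy for $q'$ instead. The mixture has $\Gamma\ge\snr+\eta$ on $(0,q']$, and its cost is less than $t$ for small $\eta$. Both operations preserve non-adaptivity.
\end{proof}

\section{An optimal algorithm}\label{app:alg}

We prove Theorem \ref{thm:main}$(b)$. If $q_\ad(t)=0$, output zero. Otherwise let $0<q'<q_\ad(t)$, and take the policy given by Lemma \ref{lem:cont}. We may assume that its levels are distinct and smaller than $q'$, and that $U$ is uniform on $[0,1]$.

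Round $U$, $Y$ and the $\Omega_{q_j}$ to finitely many intervals, and approximate the decisions by functions of the rounded observations. Let $f_j$ be the conditional mean of $\zeta/\sigma$ given the rounded information after round $j$. It is a step function of $(\Omega_{q_1},\dots,\Omega_{q_j},Y,U)$. The sequence $(f_j)$ is a martingale, and $f_j=f_{j-1}$ unless $I_j=1$. As the rounding is refined, the cost converges and $f_j\to G^{(j)}$ in $L^2$. Put $\Gamma_j=\gamma_0+\delta\E f_j^2$, with $f_0=0$. For a fine rounding, the cost is less than $t$ and
\begin{equation}\label{eq:feas}
\snr(q_j)\le\Gamma_{j-1}\quad(j\le J),\qquad \snr(q')\le\Gamma_J .
\end{equation}

Let $\mathsf B_\gamma=\gamma\Theta+\mathsf W_\gamma$, where $\Theta\sim\mathsf N(0,1)$ and $\mathsf W$ is an independent Brownian motion. By \eqref{eq:feas} and Brownian bridge interpolation,
\[
\mathsf M_j:=(1-q_j)\mathsf B_{\snr(q_j)}=\sum_{i=0}^{j-1}\alpha_{ji}\mathsf B_{\Gamma_i}+\mathsf V_j .
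\]
Here the $\alpha_{ji}$ are constants, and $(\mathsf V_j)$ is a Gaussian vector independent of $(\Theta,\mathsf B_{\Gamma_0},\dots,\mathsf B_{\Gamma_J})$. For $i\le j$ we have $\E\mathsf M_i\mathsf M_j=\E\mathsf M_i\Theta=q_i$.

The algorithm draws seeds $U_a$, and vectors $\bs v^j\in\R^d$ whose coordinates are independent copies of $(\mathsf V_j/\sqrt d)_j$. It starts from $\bs b^0=\sqrt{\gamma_0/d}\,\bs u$ and $\bs f^0=0$. For $j=1,\dots,J$ it computes
\begin{align*}
\bs m^j&=\sum_{i<j}\alpha_{ji}\bs b^i+\bs v^j,&
\bs\omega^j&=\bs X\bs m^j-\sum_{i<j}\alpha_{ji}\bs f^i,\\
f_a^j&=f_j(\omega_a^1,\dots,\omega_a^j,y_a,U_a),&
\bs b^j&=\bs b^0+\frac1d\bs X^\sT\bs f^j-\delta\sum_{i=1}^j\E[\partial_{\omega_i}f_j]\,\bs m^i .
\end{align*}
The output is $\hat\bth=\bs b^J/(1+\Gamma_J)$. The expectations refer to the scalar model, with derivatives in the sense of distributions. If $q_1=0$, then $\bs m^1$ and $\bs\omega^1$ vanish and are omitted.

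This is an AMP iteration. For Lipschitz nonlinearities, state evolution \cite{BM11,JM13} gives the following limits of empirical laws, in probability and in the $2$-Wasserstein distance (see \cite[Appendix B]{MW22} for the form with memory).
\begin{itemize}
\item The rows $(z_a,\omega_a^1,\dots,\omega_a^j)$ become centered Gaussian and independent of $(\zeta_a,w_a,U_a)$. Their covariance is the limiting Gram matrix of $(\bth,\bs m^1,\dots,\bs m^j)$.
\item The coordinates of $\sqrt d(\bs b^j-\bs b^0)$ become $\delta\E[\partial_zf_j]\,\Theta$ plus Gaussian noise of covariance $\delta\E f_if_j$. Here $\Theta$ stands for a coordinate of $\sqrt d\,\bth$, and the noise is independent of the coordinates of $\bth$, $\bs u$ and the $\bs v^i$.
\end{itemize}
We apply these inductively. Suppose $\sqrt d\,\bs b^i$ behaves as $\mathsf B_{\Gamma_i}$, jointly for $i<j$. Then $(z_a,\omega_a^1,\dots,\omega_a^j)$ behaves as $(Z,\Omega_{q_1},\dots,\Omega_{q_j})$. Since $f_j$ depends on $z$ only through $z+\sigma\zeta$, we have $\E\partial_zf_j=\E[f_j\zeta]/\sigma=\E f_j^2$. The martingale property gives $\E f_if_j=\E f_i^2$ for $i\le j$. Thus $\sqrt d\,\bs b^j$ behaves as $\mathsf B_{\Gamma_j}$, which completes the induction. It follows that $\|\hat\bth-\bth\|^2\to1/(1+\Gamma_J)\le1-q'$.

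Our $f_j$ are not Lipschitz, but each is a finite sum of products of a box indicator in $\omega$ and a bounded function of $(y,U)$. Replace the first factor by a Lipschitz function that differs from it only near the boundary of the box. Approximate the second in $L^2$ by a bounded Lipschitz function of $(z,\zeta,w,U)$. The Gaussian vector $(Z,(\Omega_{q_j})_{q_j>0})$ is nondegenerate. So the state evolution parameters converge as the approximation improves, and the boundaries have probability zero. Induction on $j$, using $\|\bs X\|_\op=O(\sqrt d)$, shows that the two iterations become close in normalized Euclidean norm. The conclusion therefore holds for the step functions. The same argument allows rounding all numbers to precision $d^{-5}$.

It remains to count reads. The algorithm stores the rounded history of each sample, which takes $O(n)$ bits and determines whether the sample is read in round $j$. If it is not read, then $f_a^j=f_a^{j-1}$ and $\omega_a^j$ is never needed. If it is, a single read suffices to compute $\omega_a^j$ and to add $(f_a^j-f_a^{j-1})\bs x_a$ to $\bs X^\sT\bs f^{j-1}$. The number of reads divided by $n$ converges to the cost, which is less than $t$. The algorithm stops if it exhausts its budget, an event of vanishing probability. Each read takes $O(d)$ operations, and the stored vectors take $O(d\log d)$ bits. A non-adaptive policy gives a non-adaptive algorithm.

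\section{Proof of Theorem \ref{thm:class}}\label{app:class}

Here $\gamma_0=0$, and asymptotic notation refers to $\delta\to\infty$. Let $\Phi$ be the standard normal distribution function, $V_q=1-q+\sigma^2$, and $\chi(x)=\varphi_1(x)^2/(\Phi(x)\Phi(-x))\le Ce^{-x^2/4}$. Then
\[
\E[G_q^2\mid\Omega_{\le q}]=\chi(\Omega_q/\sqrt{V_q})/V_q .
\]
It follows that $c\le\sqrt{V_q}\,\sF(q)\le C$ for absolute positive constants. Further, $\sqrt{V_q}\,\sF(q)\to\sk:=(2\pi)^{-1/2}\int\chi$ as $V_q\to0$. The fixed point equation then gives $1-q_\infty\sim(\sk\delta)^{-2}$.

\paragraph{Part $(a)$.} We may assume $\eta\le1$. Let $v_j=(1+\eta)^{1-j}$ and $q_j=1-v_j$. Let $J=O_\eta(\log\delta)$ be the last index with $v_J\ge(1+2\eta)^2(\sk\delta)^{-2}$. Then $V_{q_j}\sim v_j$ uniformly in $j\le J$. For a large absolute constant $C_0$, put
\[
p_j=\min\{1,\,C_0/(\delta\sqrt{v_j})\},\qquad L=\log\delta .
\]
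The policy makes its first read by round $j$ with probability $p_j$, as decided by its seed. It then reads in every round until it observes $|\Omega_{q_i}|>L\sqrt{V_{q_i}}$, and never reads after that.

A repeated read in round $j+1$ has probability at most $p_j\cdot CL\sqrt{v_j}\le CC_0L/\delta$. So the cost is at most $1+C_\eta\log^2\delta/\delta$.

Let $i<j$. Given $|\Omega_{q_i}|>L\sqrt{V_{q_i}}$, we have $|\Omega_{q_j}|>L\sqrt{V_{q_j}}/2$ except with probability $2e^{-L^2/8}$. Therefore
\[
\E\big[G_{q_j}^2;\ |\Omega_{q_i}|>L\sqrt{V_{q_i}}\big]\le C\delta^2e^{-L^2/16}.
\]
Summing over $i$ gives $\E(G^{(j)})^2\ge(1-o(1))p_j\sF(q_j)$, uniformly in $j$. Now let $q\in(q_j,q_{j+1}]$, so that $\snr(q)\le(1+\eta)/v_j$. If $p_j<1$, then $\Gamma(q)\ge(1-o(1))cC_0/v_j$, which exceeds this bound for large $C_0$. If $p_j=1$, then $v_j=O(\delta^{-2})$ and
\[
\Gamma(q)\ge(1-o(1))\,\sk\delta/\sqrt{v_j}\ge(1+\eta)/v_j .
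\]
So the policy reaches $q_{J+1}$, and $1-q_{J+1}\le(1+2\eta)^2(\sk\delta)^{-2}$. Renaming $\eta$ proves $(a)$.

\paragraph{Part $(b)$.} Take a non-adaptive policy of cost at most $t$ that reaches $\bar q$, with all its levels below $\bar q$. Let $c_j$ be the cost of its first $j$ rounds. The first $j-1$ rounds reach $q_j$, so $q_j\le q_\na(c_{j-1})$. Let $\pi_j$ be the probability that the last read is in round $j$. Then $\pi_j\le c_j-c_{j-1}$, $\sum_j\pi_j\le1$, and $\snr(\bar q)\le\delta\sum_j\pi_j\sF(q_j)$. Since $\sF\circ q_\na$ is nondecreasing,
\[
\snr(q_\na(t))\le\delta\int_{(t-1)_+}^t\sF(q_\na(x))\,\dd x .
\]
Let $b(t)=\limsup_{\delta\to\infty}\snr(q_\na(t))/(\sk\delta)^2$. This function is nondecreasing, and $b\le1$ because $q_\na\le q_\infty$. The estimates on $\sF$ and the reverse Fatou lemma give
\[
b(t)\le\int_{(t-1)_+}^t\sqrt{b(x)}\,\dd x .
\]
The function $B(t)=\int_0^t\sqrt b$ satisfies $B'\le\sqrt B$, so $b(t)\le B(t)\le t^2/4$. If $b(t)=1$, the last display and monotonicity force $t\ge1$ and $b(t-1/2)=1$. Repeating this step gives a contradiction, so $b(t)<1$ for all $t$. Since $\liminf\se_\na(t)/\se_\infty=1/b(t)$, part $(b)$ follows.

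\end{document}
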